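\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\half{\tfrac{1}{2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dykstra's Algorithm and Coordinate Descent in Arbitrary Order:\\
Convergence, Visibility, and Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether Dykstra's algorithm in $\R^n$ still finds the projection onto
an intersection of convex sets when the sets are visited in an arbitrary order,
each infinitely often. It need not, and we determine exactly which sets can be
used without a constraint qualification: those whose visible part is closed
from every viewpoint. This class contains polyhedra, strictly convex sets,
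planar sets, and sets given by convex polynomial inequalities. It contains no
nonpolyhedral cone. Outside the class, the algorithm can behave like a
conditionally convergent series. For one fixed problem with second-order cone
constraints, every feasible point is the limit under some order, and every
feasible continuum is the set of cluster points under some order. A wrong limit
already occurs for three semialgebraic sets in $\R^3$, and neither number can
be lowered. The results carry over to block coordinate descent, and give
convergence of an asynchronous parallel version with no bound on the delays.
\end{abstract}

\section{Introduction}

This paper concerns a pair of convex problems, and the order in which an
algorithm works through their parts. In the {\it best approximation problem},
the data are a point $y\in\R^n$ and closed convex sets $C_1,\ldots,C_d$ with
nonempty intersection $C$, and the task is to compute
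\begin{equation}
\label{eq:bap}
\hat u=P_C(y)=\mathop{\rm argmin}_{u\in C_1\cap\cdots\cap C_d}\|y-u\|^2 .
\end{equation}
In the {\it regularized regression problem}, the data are $y$, matrices $X_i$
of full column rank, and penalties $h_i$, and the task is
\begin{equation}
\label{eq:reg}
\min_{w_1,\ldots,w_d}\;\half\Big\|y-\sum_{i=1}^dX_iw_i\Big\|^2
+\sum_{i=1}^dh_i(w_i).
\end{equation}
Suppose $h_i$ is the support function of a closed convex set $D_i\ni0$, and
$C_i=\{u:X_i^Tu\in D_i\}$. Then Dykstra's algorithm for \eqref{eq:bap} and
block coordinate descent for \eqref{eq:reg} are the same iteration. This is the
theme of \citet{tib}, who builds on \citet{han} and \citet{gm}, and who closes
by asking what the connection can say about asynchronous methods.

In an asynchronous method the user does not control the order of the updates,
and may know only that no block is abandoned forever. Call such an order {\it
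fair}. The cyclic algorithm converges to $\hat u$ for all convex sets with a
common point, so the first question is whether {\it every fair order does the
same}. We answer this question, and identify the geometric property on which it
turns. Our contributions are as follows.

\begin{enumerate}
\item Call a convex set {\it visibly closed} if, from every viewpoint, the
  points of the set that can be seen form a closed set. We prove in Section
  \ref{sec:conv} that Dykstra's algorithm converges to $\hat u$ in every fair
  order when the sets are visibly closed. No constraint qualification is
  needed, and \eqref{eq:reg} need not have a solution.
\item We also prove the converse in Section \ref{sec:conv}. Two copies of {\it
  any} set that is not visibly closed, together with visibly closed sets, can
  make the algorithm converge to a wrong point.
\item In Section \ref{sec:rear} we prove a rearrangement theorem. For a fixed
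  $y$ and fixed second-order cone constraints, the order alone can make the
  iterates converge to any feasible point, or accumulate on any feasible
  continuum.
\item We then find the smallest size at which failure occurs, which is three
  sets in $\R^3$. In our example, a different order solves the problem in one
  step.
\item In Section \ref{sec:ext} we deduce convergence of an asynchronous
  parallel coordinate descent method with unbounded delays.
\end{enumerate}

\section{Preliminaries and connections}

\paragraph{Dykstra's algorithm.}
The method is due to \citet{dyk} and \citet{bd}. Given an order
$i_1,i_2,\ldots$, it starts from $u^{(0)}=y$ and corrections
$z_1^{(0)}=\cdots=z_d^{(0)}=0$. Step $k$ visits $i=i_k$ and sets
\begin{equation}
\label{eq:dyk}
u^{(k)}=P_{C_i}\big(u^{(k-1)}+z_i^{(k-1)}\big),\qquad
z_i^{(k)}=u^{(k-1)}+z_i^{(k-1)}-u^{(k)},
\end{equation}
leaving the other corrections alone. At all times $u+\sum_iz_i=y$. Once $C_i$
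has been visited, $z_i$ lies in the normal cone $N_{C_i}(a_i)$, where $a_i$ is
the iterate produced by the latest visit.

\paragraph{Coordinate descent.}
Translate so that $0\in C$, and let $\sigma_i\ge0$ be the support function of
$C_i$. By Moreau's decomposition, step \eqref{eq:dyk} minimizes
$$
F(z)=\half\Big\|y-\sum_iz_i\Big\|^2+\sum_i\sigma_i(z_i)
$$
exactly over $z_i$. In the setting of \eqref{eq:reg} we have $z_i=X_iw_i$ and
$u=y-\sum_iX_iw_i$, in any order, by Lemma 1 of \citet{tib}. Since $F$ is
1-strongly convex in each block, step $k$ lowers it by at least
$\half\|u^{(k)}-u^{(k-1)}\|^2$. Hence, in any order, the values of $F$
converge and
\begin{equation}
\label{eq:energy}
\|u^{(k)}\|\le\|y\|,\qquad \sigma_i(z_i^{(k)})\le\half\|y\|^2,\qquad
\sum_k\|u^{(k)}-u^{(k-1)}\|^2\le\|y\|^2 .
\end{equation}

We will often cycle through a subfamily $I\subseteq\{1,\ldots,d\}$ while the
other corrections are frozen. Let $u^I$ be the projection of
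$y_I=y-\sum_{i\notin I}z_i$ onto $\cap_{i\in I}C_i$, and let $G_I$ be $F$ minus
its infimum over the blocks in $I$. The next lemma is the classical
convergence theorem, with a general starting state. All proofs are in the
appendix.

\begin{lemma}[\textbf{After \citealt{bd}}]
\label{lem:run}
We have $\half\|u-u^I\|^2\le G_I$. From any state with $F<\infty$, cycling
through $I$ drives $G_I$ to $0$.
\end{lemma}

\paragraph{Noncyclic orders.}
Without the corrections, successive projections in $\R^n$ converge to some
feasible point in every fair order \citep{ac}. With the corrections, fair
orders are known to work for linear constraints \citep{kiw}. For general convex
sets, the results we know limit how long a set may go unvisited; see
\citet{hd}, \citet{bcr} and \citet{pang}. In Hilbert space, a fair order can
destroy norm convergence even for three subspaces \citep{kp}. That failure
needs infinitely many dimensions, and the weak limit is still $\hat u$
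\citep{aa}. \citet{bp} give smooth convex functions on which the iterates of
exact block minimization do not converge. Those iterates are bounded, whereas
the failures below come from unbounded corrections.

\paragraph{Visibility.}
For a nonempty closed convex set $K$ and a point $b$, the part of $K$ {\it
visible} from $b$ is
$$
V_K(b)=\big\{a\in K:[b,a]\cap K=\{a\}\big\}.
$$
These sets are studied in relation to best approximation by \citet{dhz}. We
call $K$ {\it visibly closed} if $V_K(b)$ is closed for every $b$. A circular
cone is not. If $v\neq0$ lies on one of its boundary rays, then from $b=-v$ the
apex hides $v$, while all other boundary rays are in view. Visibility enters
the algorithm through the following criterion.

\begin{lemma}
\label{lem:vis}
$K$ is visibly closed if and only if, whenever $a_k\in K$, $a_k\to v$,
$z_k\in N_K(a_k)$, $c\in K$ and $\lambda>0$,
\begin{equation}
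\label{eq:crit}
\ip{z_k}{v+\lambda(c-v)-a_k}\le0\quad\text{for all large $k$}.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:ex}
\begin{enumerate}
\item[(a)] Nonempty finite intersections and affine preimages of visibly closed
  sets are visibly closed.
\item[(b)] Strictly convex sets, closed convex subsets of $\R^2$, and sets
  $\{\phi\le0\}$ with $\phi$ convex and real analytic on $\R^n$ are visibly
  closed. In particular, so are polyhedra.
\item[(c)] A closed convex cone is visibly closed if and only if it is
  polyhedral.
\end{enumerate}
\end{lemma}

The sets in (b) have a stronger property: they are {\it locally nonconical} in
the sense of \citet{asw}.

\section{Convergence in every order}
\label{sec:conv}

The usual constraint qualification asks for a common point in the relative
interiors of the sets, with polyhedra exempt. Our first result extends the
exemption to all visibly closed sets.

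\begin{theorem}
\label{thm:pos}
Suppose there is a point $o\in C$ such that each $C_i$ is visibly closed or
contains $o$ in its relative interior. Then $u^{(k)}\to\hat u$, for every $y$
and every fair order.
\end{theorem}

Our second result says that no further set can be exempted.

\begin{theorem}
\label{thm:iff}
For a nonempty closed convex set $K$ in a Euclidean space, the following are
equivalent.
\begin{enumerate}
\item[(a)] $K$ is visibly closed.
\item[(b)] Take any finite family in a Euclidean space, with nonempty
  intersection, whose members are affine preimages of $K$ or visibly closed
  sets. Then $u^{(k)}\to\hat u$ for every $y$ and every fair order.
\end{enumerate}
If (a) fails, there is a counterexample to (b) in which $u^{(k)}$ converges to
a feasible point other than $\hat u$. It consists of two affine preimages of
$K$, a halfspace, parabolic cylinders, and one cylinder over a strictly convex
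set.
\end{theorem}

\begin{remark}[\textbf{Which sets are covered}]
Theorem \ref{thm:pos} applies to any consistent system of convex quadratic or
polynomial inequalities, however degenerate, and to any convex sets in the
plane. The corrections may be unbounded there, as they can be for a disc and a
tangent line. On the other side, the second-order, semidefinite and exponential
cones all fail (b), apart from the polyhedral cases in low dimension. Theorem
\ref{thm:iff} classifies sets rather than individual problems: a given problem
involving these cones may well converge in every order.
\end{remark}

\begin{remark}[\textbf{Coordinate descent}]
If $h_i$ is a seminorm then $C_i=-C_i$, so $0$ is in the relative interior of
$C_i$. Thus the fitted values of coordinate descent on \eqref{eq:reg} converge
to $y-\hat u$ in every fair order, provided each penalty is a seminorm or has a
visibly closed $D_i$. When the level sets of \eqref{eq:reg} are bounded,
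compactness arguments are also available. The new feature of Theorem
\ref{thm:pos} is that it needs no bound on the coefficients.
\end{remark}

\section{Rearrangement}
\label{sec:rear}

\paragraph{The order can choose the answer.}
By \eqref{eq:energy}, the iterates are bounded and their steps tend to zero. So
their cluster points always form a {\it continuum}, that is, a nonempty compact
connected set. There may be no other restriction. By a second-order cone
constraint we mean an affine preimage of a cone $\{(p,s):\|p\|\le s\}$.

\begin{theorem}
\label{thm:rear}
For each $m\ge1$ there are finitely many second-order cone constraints in
$\R^{5m+2}$, whose intersection $C$ is a copy of the cube $[-1,1]^m$, and a
point $y$ whose projection is the center of the cube, with the following
property. Every continuum $\Gamma\subseteq C$ is the set of cluster points of
$u^{(k)}$ under some fair order. In particular, every point of $C$ is the limit
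under some fair order.
\end{theorem}

\begin{remark}[\textbf{Feasibility can be lost as well}]
Take $\Gamma=C$, and add a halfspace that cuts off part of the cube and has the
center in its interior. Visit it only when the iterate lies in it. These visits
change nothing and can be made infinitely often. So under a fair order, the
distance from $u^{(k)}$ to the feasible set need not tend to zero. This cannot
happen for projections without corrections.
\end{remark}

\paragraph{The smallest counterexample.}
In the plane every fair order works, by Theorem \ref{thm:pos}. The same holds
for two sets in any dimension, since an immediate second visit to a set does
nothing and the order is in effect cyclic. The next case fails.

\begin{theorem}
\label{thm:three}
There are three compact convex semialgebraic sets in $\R^3$, a point $y$, and a
fair order, such that $\hat u=(0,0,1)$ but $u^{(k)}\to(0,0,0)$. For the same
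data, every order that begins with $C_3$ reaches $\hat u$ in one step and stays
there.
\end{theorem}

In the language of \eqref{eq:reg}, this is a problem with $X_1=X_2=X_3=I$,
finite convex penalties, and an attained minimum. Every block subproblem is
strongly convex, and yet coordinate descent does not minimize the criterion.

\begin{remark}[\textbf{The mechanism}]
The convex function $a^2/t$, $t>0$, has minimum zero, but its gradient tends to
zero along the level curve $t=a^2$. Such nonminimizing stationary sequences are
a known phenomenon \citep{auc}, and a set that is not visibly closed can
produce them in $F$. A cyclic order cannot follow one, because the corrections
grow too slowly. A fair order can. It freezes the correction that carries the
excess value of $F$, and uses other sets to build up a large vector at almost
no cost. It then hands that vector over, nearly along a level set of $F$.
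During the build-up the iterate hardly moves while the corrections do, as in
the stalling described by \citet{bbhk}.
\end{remark}

\section{Extensions and discussion}
\label{sec:ext}

\paragraph{Asynchronous parallel coordinate descent.}
Place $d$ workers on a connected graph. Worker $i$ stores $u_i$ and $w_i$,
initially $y$ and $0$. Two kinds of event occur. Either two neighbors replace
$u_i,u_j$ by their average, or one worker performs
$$
w_i^+=\mathop{\rm argmin}_{v}\;\half\|u_i+X_iw_i-X_iv\|^2+h_i(v),\qquad
u_i^+=u_i+X_i(w_i-w_i^+).
$$
The second kind uses only local data, so such events can run in parallel and
take any length of time. This is the distributed Dykstra scheme of
\citet{pang}: it is \eqref{eq:dyk} in $\R^{nd}$ for the cylinders
$\{u_i\in C_i\}$ and the subspaces $\{u_i=u_j\}$, whose corrections have no
effect. The hypothesis of Theorem \ref{thm:pos} passes to this family. Under
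it, and so for all seminorm penalties, every $u_i\to\hat u$ and
$\frac1d\sum_iX_iw_i\to y-\hat u$, as long as each worker and each edge is
active infinitely often.

\paragraph{Nonquadratic loss.}
Theorem \ref{thm:pos}, with $o=0$, extends to coordinate descent on
$f(S)+\sum_i\sigma_i(z_i)$, where $S=\sum_iz_i$ and $f$ is differentiable and
strongly convex. Put $u=-\nabla f(S)$, and run the induction of Appendix
\ref{app:pos} on $S$ in place of $u$. Its final inequality becomes
$\ip{S-S'}{\nabla f(S)-\nabla f(S')}\le0$, which forces $S=S'$. The limit
satisfies $u\in C$ and $S\in N_C(u)$, so it minimizes $f^*(-u)$ over $C$.

\paragraph{Open questions.}
Theorem \ref{thm:pos} gives no rate, and it would be useful to have one for
polynomial constraints. Also, the strictly convex set in Theorem \ref{thm:iff}
is tailored to $K$. We do not know whether preimages of $K$ and polyhedra alone
always suffice for a counterexample.

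\newpage
\begin{center}{\Large Appendix: Proofs and Technical Details}\end{center}
\renewcommand\thesection{A.\arabic{section}}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thelemma{A.\arabic{lemma}}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}

\section{Proof of Lemma \ref{lem:run}}

Write $c=u^I$, and let sums run over $I$. Since $u+\sum z_i=y_I$, the quantity
$$
G=\half\|u-c\|^2+\sum\big(\sigma_i(z_i)-\ip{z_i}{c}\big)
$$
differs from $F$ by a constant that does not depend on the blocks in $I$. Each
summand is nonnegative. So it suffices to show that $G\to0$, which also gives
$G=G_I$.

At the end of a cycle $\sigma_i(z_i)=\ip{z_i}{a_i}$, and so
$$
G=-\half\|u-c\|^2+\ip{y_I-c}{u-c}+\sum\ip{z_i}{a_i-u}.
$$
Let $\delta_j$ be the length of the path of $u$ in cycle $j$. Then
$\sum_j\delta_j^2<\infty$. After cycle $j$ we have $\|a_i-u\|\le\delta_j$, and
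$\|z_i\|=O(\sqrt j)$ by Cauchy--Schwarz. Choose a subsequence on which
$\sqrt j\,\delta_j\to0$ and $u$ converges. The limit lies in
$\cap_{i\in I}C_i$, so the limit of $\ip{y_I-c}{u-c}$ is nonpositive. Thus
$G\to0$ on the subsequence, and $G$ is nonincreasing. \qed

\medskip
We record a consequence. During a run through $I$, the value of $G_I$ is at
most its final value plus the decrease of $F$ over the run. Since $F$
converges, we obtain:
\begin{quote}
$(\ast)$ If an order contains infinitely many disjoint cyclic runs, and the
final values of $G_I$ tend to zero, then the maximum of $\|u-u^I\|$ over a run
tends to zero.
\end{quote}

\section{Proofs of Lemmas \ref{lem:vis} and \ref{lem:ex}}

\begin{proof}[Proof of Lemma \ref{lem:vis}]
Suppose \eqref{eq:crit} fails, and put $b=v+\lambda(c-v)$. Then
$\ip{z_k}{b-a_k}>0$ for infinitely many $k$. Hence $b\notin K$, so $c\ne v$,
and $a_k\in V_K(b)$ for these $k$. But $[b,v]$ shares a nondegenerate segment
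with $[c,v]\subseteq K$, so $v\notin V_K(b)$. Thus $V_K(b)$ is not closed.

Conversely, let $v$ lie in the closure of $V_K(b)$ but not in $V_K(b)$. Then
$b\notin K$, since otherwise $V_K(b)=\{b\}$. Also $b=v+\lambda(c-v)$ for some
$c\in K$ and $\lambda>1$. By a diagonal argument, it suffices to show that each
$a\in V_K(b)$ is a limit of points $a'\in K$ having a normal $z'$ with
$\ip{z'}{b-a'}>0$.

For $0<\epsilon<1$, the segment $[b,a+\epsilon(b-a)]$ misses $K$. Take a
nearest pair, $s$ in the segment and $a'$ in $K$, and put $z'=s-a'$. Then
$z'\in N_K(a')$ and $\ip{z'}{b-s}\ge0$, so $\ip{z'}{b-a'}\ge\|z'\|^2>0$. As
$\epsilon\to0$ we have $z'\to0$, so every cluster point of the bounded family
$a'$ lies in $[b,a]\cap K=\{a\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
(a) We have $V_{K\cap K'}(b)=K\cap K'\cap(V_K(b)\cup V_{K'}(b))$. If $T$ is
affine and $Tb\notin K$, then $V_{T^{-1}K}(b)=T^{-1}V_K(Tb)$. If $Tb\in K$,
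then $V_{T^{-1}K}(b)=\{b\}$.

(b) We show that for distinct $v,c\in K$,
\begin{equation}
\label{eq:lnc}
a+\half(c-v)\in K\quad\text{for all $a\in K$ near $v$}.
\end{equation}
This gives $\ip{z_k}{c-v}\le0$ for large $k$, and adding $\lambda$ times this
to $\ip{z_k}{v-a_k}\le0$ gives \eqref{eq:crit}. Property \eqref{eq:lnc} is
clear if the midpoint of $[v,c]$ is in the relative interior of $K$, which
settles strictly convex sets. Suppose it is not. If $K\subseteq\R^2$, then $K$
is two-dimensional and $[v,c]$ lies on the edge of a supporting halfplane. Near
the midpoint $K$ coincides with this halfplane, and \eqref{eq:lnc} follows. If
$K=\{\phi\le0\}$, then $\phi$ vanishes at the midpoint, hence on $[v,c]$ by
convexity, and hence on the whole line by analyticity. A finite convex function
that is constant on a line is constant on each parallel line, so again
\eqref{eq:lnc} holds.

(c) Let $K$ be a nonpolyhedral cone. By (a), we may intersect it with the
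orthocomplement of its lineality space, and so assume it is pointed. It has
infinitely many extreme rays, so there are unit extreme vectors $a_k\to v$ with
$a_k\neq v$. If $(1-\epsilon)a_k-\epsilon v\in K$ for some $0<\epsilon<1$, then
adding $\epsilon v$ contradicts extremality. Thus $a_k\in V_K(-v)$. But
$v\notin V_K(-v)$, because $0\in K$.
\end{proof}

\section{Proof of Theorem \ref{thm:pos}}
\label{app:pos}

Translate so that $o=0$. The following lemma replaces a bound on the
corrections.

\begin{lemma}
\label{lem:limit}
Let $0\in K$, where $K$ is visibly closed or has $0$ in its relative interior.
Let $a_k\in K$, $a_k\to v$, $z_k\in N_K(a_k)$ and $\ip{z_k}{a_k}\le M$. Then
$\limsup_k\ip{z_k}{c-v}\le0$ for all $c\in K$.
\end{lemma}

\begin{proof}
Suppose $K$ is visibly closed, and put $\ell_k(x)=\ip{z_k}{a_k-x}$. Then
\eqref{eq:crit} reads $\lambda\ell_k(c)\ge(\lambda-1)\ell_k(v)$. Taking $c=0$
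and $\lambda=2$ gives $\ell_k(v)\le2M$ for large $k$. Hence, for any $c\in K$
and $\lambda>0$, eventually
$$
\ip{z_k}{c-v}=\ell_k(v)-\ell_k(c)\le\ell_k(v)/\lambda\le2M/\lambda .
$$
Now let $\lambda\to\infty$.

Suppose instead that $0$ is in the relative interior. We may replace $z_k$ by
its projection onto the span of $K$. Since $\ip{z_k}{x}\le M$ on $K$, these
projections are bounded. Thus $\ip{z_k}{c-v}\le\ip{z_k}{a_k-v}\to0$.
\end{proof}

By \eqref{eq:energy}, the lemma applies to the pairs $(a_i,z_i)$ produced by
the algorithm. We claim that for every $I\subseteq\{1,\ldots,d\}$,
\begin{equation}
\label{eq:drift}
\lim_{s\to\infty}\;\sup\big\{\|u^{(t)}-u^{(s)}\|:\ t\ge s,\
i_{s+1},\ldots,i_t\in I\big\}=0 .
\end{equation}
This is trivial for $I=\emptyset$. Suppose it holds for all proper subsets of
$I$ but not for $I$. Then there are times $s_j<t_j$, with $s_j\to\infty$,
between which only $I$ is used, such that $u^{(s_j)}\to v$ and
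$u^{(t_j)}\to v'\ne v$. For large $j$, every index of $I$ is used in between.

Let $s_j'$ be the first time after $s_j$ by which all of $I$ has been visited.
The steps before the last one omit an index, and single steps tend to zero. So
by induction, all iterates from time $s_j$ to time $s_j'$ tend to $v$. In
particular, the points $a_i$ at time $s_j'$ tend to $v$, for each $i\in I$. The
same argument, run backward from $t_j$, shows that the points $a_i$ at time
$t_j$ tend to $v'$. Thus $v,v'\in C_i$, and two applications of Lemma
\ref{lem:limit} give
$$
\limsup_j\;\ip{z_i^{(s_j')}-z_i^{(t_j)}}{v'-v}\le0,\qquad i\in I .
$$
The other corrections are the same at the two times, so
$\sum_{i\in I}(z_i^{(s_j')}-z_i^{(t_j)})=u^{(t_j)}-u^{(s_j')}\to v'-v$. Summing
over $i$ gives $\|v'-v\|^2\le0$, a contradiction. This proves
\eqref{eq:drift}.

With $I=\{1,\ldots,d\}$, \eqref{eq:drift} says that $u^{(k)}$ converges to some
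$v$. By fairness each $a_i\to v$, so $v\in C$. For $c\in C$, Lemma
\ref{lem:limit} gives
$$
\ip{y-v}{c-v}=\lim_k\sum_i\ip{z_i^{(k)}}{c-v}\le0 .
$$
Therefore $v=\hat u$. \qed

\section{A steering lemma}

Theorems \ref{thm:iff} and \ref{thm:rear} rest on one construction. Let
$K_1,\ldots,K_J\subseteq\R^r\times\R^m$ be closed convex sets containing the
origin, with intersection $K_*$. Let $g$ be a continuously differentiable
convex function on $[0,\infty)$ with $g(0)=g'(0)=0$, and put
$f(p)=\|p\|+g(\|p\|)$. In the space of points
$(p,x,s,q)\in\R^r\times\R^m\times\R\times\R$, consider the family
\begin{equation}
\label{eq:family}
\{(p,x)\in K_j\},\qquad B=\{s\ge f(p)\},\qquad
A_e=\{\ip{e}{(p,s)}+q^2\le0\},
\end{equation}
where $j=1,\ldots,J$ and $e$ ranges over the $2(r+1)$ signed coordinate vectors
of $\R^{r+1}$. Its intersection is $\{(0,x,0,0):(0,x)\in K_*\}$.

\begin{lemma}
\label{lem:steer}
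Let $y_0\in\R^m$. Suppose that $(p_k,x_k)\in K_*$ and $\xi_k\in\R^r$, $k\ge1$,
satisfy $0\ne p_k\to0$ and
\begin{equation}
\label{eq:chain}
(\xi_k,y_0-x_k)\in N_{K_*}(p_k,x_k),\qquad
\ip{p_{k+1}}{\xi_k-\xi_{k+1}}>2\|p_{k+1}\|^2 .
\end{equation}
Let $y=(p_1+\xi_1,y_0,0,1)$. For $g=0$, and also for some strictly convex $g$,
there is a fair order on \eqref{eq:family} under which the cluster points of
the iterates are exactly the points $(0,x,0,0)$ with $x$ a cluster point of
$(x_k)$.
\end{lemma}

\begin{proof}
{\it Bookkeeping.} A visit to $A_e$ that produces last coordinate $q$ leaves a
correction with $(p,s)$-part $\tau_ee$ and $q$-part $2\tau_eq$, for some
$\tau_e\ge0$. Thus
\begin{equation}
\label{eq:q}
q(1+2\tau_e)=Q,
\end{equation}
where $Q$ is the $q$-part of the point that was projected. By induction, the
$q$-part of $u$ is positive, those of the corrections are nonnegative, and they
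sum to 1. So $0<Q\le1$. Also $Q$ stays the same over repeated visits to $A_e$,
as long as no other $A_{e'}$ is visited.

Let $\Xi$ be the $p$-part of the sum of the corrections of the sets $K_j$, and
let $V$ be the $(p,s)$-part of $u+z_B$. Then
\begin{equation}
\label{eq:V}
V=(p_1+\xi_1-\Xi,\,0)-\sum_e\tau_ee .
\end{equation}
Let $\Omega=\{(\xi,-\rho):\|\xi\|<\rho\}$. It lies in the normal cone of the
epigraph of $f$ at the origin. So if $V\in\Omega$, a visit to $B$ sets the
$(p,s)$-part of $u$ to zero.

{\it Targets.} For $k\ge2$ define
$$
V_k=\big(p_k+\rho_k\nabla f(p_k)+\xi_k-\xi_{k-1},\;f(p_k)-\rho_k\big).
$$
When $g=0$ and $\rho_k\to\infty$ with $k$ fixed, the norm of the first
component is
$$
\rho_k+\|p_k\|-\ip{p_k}{\xi_{k-1}-\xi_k}/\|p_k\|+o(1).
$$
By \eqref{eq:chain}, we can fix $\rho_k>0$ so that this is less than
$\rho_k-\|p_k\|$, that is, $V_k\in\Omega$. There are then numbers
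$\epsilon_k>0$ such that any $g$ with $g'(\|p_k\|)\le\epsilon_k$ also gives
$V_k\in\Omega$ and
\begin{equation}
\label{eq:small}
\rho_k\big(\ip{\nabla f(p_k)}{p_k}-f(p_k)\big)\le1/k .
\end{equation}
A strictly convex $g$ meeting all of these conditions exists. Indeed, since
$p_k\to0$, the function
$\mu(t)=\min(\{1\}\cup\{\epsilon_k:\|p_k\|\ge t\})$ is positive and
nondecreasing for $t>0$, and we may take
$g'(t)=\int_0^t\mu(t')\exp(-t')\,dt'$.

{\it Stages.} We build the order in stages, each of which leaves $\Xi$ as close
to $\xi_k$ as we wish. Stage 1 cycles through the sets $K_j$. By Lemma
\ref{lem:run} and \eqref{eq:chain}, the $(p,x)$-part of $u$ tends to
$(p_1,x_1)$, so $\Xi\to\xi_1$. For $k\ge2$, we begin stage $k$ with $\Xi$ so
close to $\xi_{k-1}$ that $V_k'=V_k+(\xi_{k-1}-\Xi,0)\in\Omega$. The stage has
two parts.

{\it Loading.} Here we visit only $B$ and the sets $A_e$, so $\Xi$ is frozen.
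First alternate $B$ and $A_{e_0}$, where $e_0=(0,1)$ is the $s$-direction. On
their intersection $q=0$. So $q\to0$ by Lemma \ref{lem:run}, and
$\tau_{e_0}\to\infty$ by \eqref{eq:q}. By \eqref{eq:V}, this puts $V$ inside
$\Omega$, as far from its boundary as we like.

While $V\in\Omega$, visit $B$ and then any $A_e$. The point projected onto
$A_e$ has $(p,s)$-part $\tau_ee$ and $q$-part $Q>0$, so it lies outside $A_e$.
The boundary equation of $A_e$ shows that $\tau_e$ increases by exactly $q^2$,
with $q$ as in \eqref{eq:q}. Hence $V$ moves by $-q^2e$. On repeating with the
same $e$, these increments stay bounded away from zero as long as $\tau_e$ is
bounded. We can therefore move $V$ within $\Omega$ in any coordinate direction
by any prescribed distance, with overshoot at most $(1+2\tau_e)^{-2}\le1$.

Move $V$ back and forth, far from the boundary, until all $\tau_e$ are very
large, and at least $k$. Then follow a staircase path in the open convex set
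$\Omega$. This brings $V$ as close to $V_k'$ as we wish.

{\it Transfer.} Now cycle through $K_1,\ldots,K_J,B$, and call this subfamily
$I$. If $V$ were exactly $V_k'$, we would have
$$
y_I=\big(p_k,x_k,f(p_k),q\big)+(\xi_k,y_0-x_k,0,0)
+\rho_k\big(\nabla f(p_k),0,-1,0\big),
$$
where $q$ is the current last coordinate of $u$. The second and third terms are
normal, at the first, to the cylinder over $K_*$ and to $B$. So the first term
would be $u^I$. By continuity of projection and Lemma \ref{lem:run}, we can
stop at a visit to $B$ with $G_I\le1/k$ and with both $u$ and $u^I$ as close to
that point as we wish.

The $s$-part of $V$ does not change during the transfer. Hence the $s$-part of
$z_B$ is close to $-\rho_k$. As $f$ is continuously differentiable near
$p_k\neq0$, the normal $z_B$ is close to $\rho_k(\nabla f(p_k),0,-1,0)$. It
follows that $\Xi$ is close to $\xi_k$. We choose the tolerances so that stage
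$k+1$ can begin, $u^I$ is within $1/k$ of $(p_k,x_k,f(p_k),q)$, and
$\sigma_B(z_B)\le2/k$, which is possible by \eqref{eq:small}.

{\it Cluster points.} Each stage after the first visits all sets, so the order
is fair. During transfer $k$ we have $q\le1/(1+2k)$. By $(\ast)$, all its
iterates are within $o(1)$ of $(0,x_k,0,0)$. During the next loading, $x$ is
frozen and
$$
E=\half\|(p,s,q)\|^2+\sigma_B(z_B)+\sum_e\sigma_{A_e}(z_{A_e})
$$
differs from $F$ by a constant, so it does not increase. Its terms are
nonnegative. At the start of that loading $E=o(1)$, because
$\sigma_{A_e}(z_{A_e})\le\tau_e/(1+2\tau_e)^2$ and $\tau_e\ge k$. So these
iterates too are within $o(1)$ of $(0,x_k,0,0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:iff}}

That (a) implies (b) follows from Theorem \ref{thm:pos} and Lemma
\ref{lem:ex}(a). Suppose (a) fails. By Lemma \ref{lem:vis}, there are
$a_k\to v$ in $K$, normals $z_k\in N_K(a_k)$, a point $c\in K$, and
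$b=v+\lambda(c-v)$, such that $\ip{z_k}{b-a_k}>0$ for all $k$. As $b\notin K$,
we have $c\ne v$ and $\lambda>1$.

Since (b) allows affine preimages, we may change coordinates so that points are
written $(p,x)$ with $x\in\R$, and
$$
v=(0,-1),\qquad c=(0,1),\qquad b=(0,\beta),\quad\beta>1 .
$$
The affine function $\ip{z_k}{a_k-\cdot}$ is nonnegative on $K$, zero at $a_k$,
and negative at $b$. After positive rescaling it therefore has the form
$\beta_k-x-\ip{\eta_k}{p}$, with $1\le\beta_k<\beta$.

{\it Step 1: moving the contact points to the slice $x=0$.} Write
$a_k=(\pi_k,\chi_k)$, so that $\pi_k\to0$ and $\chi_k\to-1$. Choose
$M_k\to\infty$ with $M_k\|\pi_k\|^2\to0$, and define the concave function
$$
H_k(x)=\max\big\{\ip{\eta_k}{p}-M_k\|p\|^2:(p,x)\in K\big\}.
$$
We have $0\le H_k(x)\le\beta_k-x$ on $[-1,1]$, and
$H_k(\chi_k)\ge\beta_k-\chi_k-o(1)$. Let $-\gamma_k$ be a supergradient of
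$H_k$ at $0$. Then $H_k(\chi_k)\le\beta_k-\gamma_k\chi_k$, so
$\gamma_k\ge1-o(1)$, and we may assume $\gamma_k\ge1/2$.

Let $\bar p_k$ attain $H_k(0)$. From
$M_k\|\bar p_k\|^2\le\ip{\eta_k}{\bar p_k}\le\beta$ we get $\bar p_k\to0$. The
point $(\bar p_k,0)$ maximizes $\ip{\eta_k}{p}-M_k\|p\|^2+\gamma_kx$ over $K$.
Hence, with $\bar\eta_k=(\eta_k-2M_k\bar p_k)/\gamma_k$,
$$
(\bar\eta_k,1)\in N_K(\bar p_k,0),\qquad
1\le E_k:=\ip{\bar\eta_k}{\bar p_k}\le2\beta .
$$
The lower bound comes from testing this normal against $c$. In particular
$\bar p_k\ne0$. Pass to a subsequence with $\|\bar p_k\|^2\le2^{-k-3}$, and put
$\bar p_0=0$.

{\it Step 2: alternating between two copies of $K$.} On points $(p,p',x)$,
define
$$
K_1=\{(p,x)\in K\},\qquad K_2=\{(p',x)\in K\},\qquad K_3=\{x\ge0\}.
$$
Let $y_0=1$, $x_k=0$ and $t_k=(2\beta+2^{-k})/E_k\ge1$. Set
$$
\begin{array}{lll}
p_k=(\bar p_k,\bar p_{k-1}), & \xi_k=(t_k\bar\eta_k,0) & \text{for odd $k$},\\
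p_k=(\bar p_{k-1},\bar p_k), & \xi_k=(0,t_k\bar\eta_k) & \text{for even $k$}.
\end{array}
$$
The vector $(\xi_k,1)$ is the sum of $(\xi_k,t_k)$, which is normal to $K_1$ or
$K_2$ at $(p_k,0)$, and $(0,1-t_k)$, which is normal to $K_3$. Moreover
$$
\ip{p_{k+1}}{\xi_k-\xi_{k+1}}=t_kE_k-t_{k+1}E_{k+1}=2^{-k-1}
>2\|p_{k+1}\|^2 .
$$
So \eqref{eq:chain} holds. Lemma \ref{lem:steer}, with $g$ strictly convex,
gives a fair order under which the iterates tend to the origin. But
$\hat u=(0,1,0,0)$, because $c\in K$.

Finally, $f$ is strictly convex, so $B$ is a cylinder over a strictly convex
set. By Lemma \ref{lem:ex}, the sets $B$, $K_3$ and $A_e$ are visibly closed.
\qed

\section{Proof of Theorem \ref{thm:rear}}

Let $n_1,\ldots,n_{2m}$ be the signed coordinate vectors of $\R^m$, and put
$\ell_j(x)=1-\ip{n_j}{x}$. Write $p=(\alpha_j,\beta_j)_{j=1}^{2m}\in\R^{4m}$,
and define
$$
K_j=\big\{(p,x):\alpha_j^2\le\beta_j\ell_j(x),\ \beta_j\ge0,\
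\ell_j(x)\ge0\big\}.
$$
With $g=0$, every set in \eqref{eq:family} is a second-order cone constraint,
and the intersection is the cube $[-1,1]^m$ in the variable $x$. We take
$y_0=0$, so that $\hat u=0$.

Given a continuum $\Gamma$ in the cube, there is a sequence $x_k$ in the cube
with $x_1=0$, $\sum_k\|x_{k+1}-x_k\|^2\le1$, and cluster set $\Gamma$. To build
it, go from $0$ to a point of $\Gamma$. Then, for $l=1,2,\ldots$, follow a
finite chain in $\Gamma$ that has links shorter than $1/l$ and passes within
$1/l$ of every point of $\Gamma$. Subdivide all the segments finely enough.

Put $\theta_k=1/(k+36)$, and define
$$
R_1=3m,\qquad R_{k+1}=R_k-\half\|x_{k+1}-x_k\|^2-37m\,\theta_{k+1}^2,\qquad
\mu_k=R_k-\half\|x_k\|^2 .
$$
Since $\sum_k\theta_{k+1}^2\le1/37$, we have $m\le\mu_k\le3m$. So the numbers
$c_{jk}=\mu_k/(2m)-\half\ip{n_j}{x_k}$ are nonnegative. They satisfy
\begin{equation}
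\label{eq:mass}
\sum_jc_{jk}n_j=-x_k,\qquad \sum_jc_{jk}\ell_j(x)=\mu_k+\ip{x_k}{x}.
\end{equation}
Let the $j$th pairs of coordinates of $p_k$ and $\xi_k$ be
$$
\ell_j(x_k)\,(\theta_k,\theta_k^2)\quad\text{and}\quad
c_{jk}\,(2/\theta_k,-1/\theta_k^2),
$$
respectively. Then $(p_k,x_k)\in K_*$ and $0<\|p_k\|^2\le16m\theta_k^2$.

On $K_j$ we have $2\alpha_j/\theta_k-\beta_j/\theta_k^2+\ip{n_j}{x}\le1$, by
the inequality of arithmetic and geometric means, with equality at
$(p_k,x_k)$. Multiplying by $c_{jk}$ and summing shows that $(\xi_k,-x_k)$ is
normal to $K_*$ there. Next, $1-\theta_{k+1}/\theta_k=\theta_{k+1}$, so
\eqref{eq:mass} gives
\begin{align*}
\ip{p_{k+1}}{\xi_k-\xi_{k+1}}
&=(1-\theta_{k+1}^2)\big(\mu_k+\ip{x_k}{x_{k+1}}\big)
-\mu_{k+1}-\|x_{k+1}\|^2\\
&\ge R_k-R_{k+1}-\half\|x_{k+1}-x_k\|^2-4m\theta_{k+1}^2\\
&=33m\theta_{k+1}^2>2\|p_{k+1}\|^2 .
\end{align*}
Thus Lemma \ref{lem:steer} applies. The point $y$ depends only on $p_1$ and
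$\xi_1$, which do not depend on $\Gamma$. \qed

\section{Proof of Theorem \ref{thm:three}}

In this section $u_1,u_2,u_3$ are the coordinates of $u$, while $z_1,z_2,z_3$
are the three corrections. Write $z_1=(a,t,c)$ and
$z_2=(-\alpha,-\beta,-\zeta)$. Define $C_1$ and $C_2$ by their support
functions,
\begin{align*}
\sigma_1(a,t,c)&=2c &&\text{if $t,c\ge0$ and $a^4\le4ct^3$},\\
\sigma_2(-\alpha,-\beta,-\zeta)&=\alpha^3/(3\zeta^2)
&&\text{if $\zeta>0$ and $\beta^2\le2\alpha\zeta$},
\end{align*}
with $\sigma_2(0)=0$ and the value $\infty$ elsewhere. Both are closed,
sublinear, nonnegative and semialgebraic. Let $C_3$ be the axis $u_1=u_2=0$.

The set $C_1$ meets the axis in $\{u_3\le2\}$. The set $C_2$ lies in
$\{u_3\ge0\}$, because $\sigma_2(0,0,-1)=0$, and it contains the nonnegative
half of the axis. So $C=\{(0,0)\}\times[0,2]$. Take $y=(S_0,T_0,1)$, with
$S_0>0$, $S_0^4=12T_0^3$, and $T_0$ large. Then $\hat u=(0,0,1)$, and a first
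visit to $C_3$ produces $\hat u$, after which no step changes anything.

Let $(S,T)$ be the first two coordinates of $y-z_3$, so that
\begin{equation}
\label{eq:u}
u=(S-a+\alpha,\;T-t+\beta,\;1-c+\zeta).
\end{equation}
Put $L=S^4/(4T^3)$ and $r=S/T$, so that $r^4=4L/T$. Initially $L=3$. The order
consists of rounds, each with two phases. We analyze a round that begins with
$L\in[2,4]$ and $T\ge T_0$. Throughout, $r$ is its value at the start of the
round, and all implied constants are absolute.

{\it Phase 1: alternate $C_1$ and $C_2$.} With $z_3$ frozen, the sublevel sets
of $F$ are compact. Indeed, a bound on $F$ bounds $u$ and $c$, and then in turn
$\zeta$, $\alpha$, $\beta$, $a$ and $t$. By Lemma \ref{lem:run}, we can stop
with $G_{\{1,2\}}\le r^{10}$ and with $(z_1,z_2)$ within $r^{10}$ of a
minimizer. We now describe any such minimizer.

The choice $z_1=(S,T,L)$, $z_2=(0,0,1-L)$ has $u=0$ and $F=2L\le8$. So at the
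minimizer, $u,c,\zeta,\alpha,\beta$ are $O(1)$, and $a=S+O(1)$, $t=T+O(1)$.
Hence $\varrho:=a/t=r+O(r^4)$ and $c\ge a^4/(4t^3)\ge3/2$. Optimality means
that $u\in\partial\sigma_1(z_1)\cap\partial\sigma_2(z_2)$. In particular
$u\in C_2$, so $u_3\ge0$ and $\zeta=u_3+c-1\ge1/2$. With $m=\alpha/\zeta$ and
$b=\beta/\zeta$, the two inclusions read
\begin{align}
u&=\big(\lambda\varrho^3,\;-\tfrac34\lambda\varrho^4,\;2-\lambda\big),
&&\lambda\ge0,\label{eq:k1}\\
u&=\big(\nu-m^2,\;-\nu b,\;\half\nu b^2+\tfrac23m^3\big),
&&\nu\ge0,\quad\nu\big(m-\half b^2\big)=0.\label{eq:k2}
\end{align}
If $\lambda=0$, then $\nu=m^2$ and $\nu b=0$. With the last condition in
\eqref{eq:k2} this forces $\nu=m=0$, contradicting $u_3=2$. So
$0<\lambda\le2$. Then $\nu=\lambda\varrho^3+m^2>0$, whence $m=\half b^2$, and
$$
b=\frac{3\varrho}4\cdot\frac{\lambda\varrho^3}{\lambda\varrho^3+m^2}
\in\big(0,\tfrac34\varrho\big].
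$$
It follows in turn that $m=O(r^2)$, $\nu=O(r^3)$, $u=O(r^3)$, $\lambda\ge1$ and
$b=\frac34r+O(r^2)$. At the end of Phase 1, therefore,
\begin{equation}
\label{eq:end1}
\half\|u\|^2+\sigma_2(z_2)=O(r^6),\quad \tfrac13\le\zeta=O(1),\quad
\frac\beta\zeta=\tfrac34r+O(r^2),\quad
\alpha=\frac{\beta^2}{2\zeta}+O(r^{10}).
\end{equation}

{\it Phase 2: alternate $C_3$ and $C_2$, starting with $C_3$.} Now $z_1$ is
frozen, so $\half\|u\|^2+\sigma_2(z_2)$ does not increase. Hence $u=O(r^3)$
throughout the phase, and each step changes $\beta$ by $O(r^3)$. By
\eqref{eq:u}, the total change in $\zeta$ is $O(r^3)$ at all times.

Since $c>1$, the infimum of $\half\|u\|^2+\sigma_2(z_2)$ over $z_2,z_3$ is
zero. By Lemma \ref{lem:run}, if the phase went on forever we would have
$\alpha\to0$, and hence $\beta\to0$. We stop the first time that $\beta$ has
fallen by at least $\delta=r^{3/2}$. This does happen, because $\beta$ starts
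at order $r$.

The last step is a visit to $C_2$ from an iterate on the axis. So it changes
$\beta$ by the new coordinate $u_2$, which equals $-\nu b$ by \eqref{eq:k2}.
This change is nonzero, so $\nu>0$ and $\alpha=\beta^2/(2\zeta)$ at the end of
the phase. Comparing with \eqref{eq:end1}, the changes over the phase are
$$
\Delta\beta=-\delta+O(r^3),\qquad \Delta\alpha=-\tfrac34r\delta+O(r^3).
$$
By \eqref{eq:u}, the changes over the round are then
$$
\Delta T=\delta+O(r^3),\qquad \Delta S=\tfrac34r\delta+O(r^3).
$$

{\it Summing over rounds.} The leading terms cancel in $\log L$:
$$
\Delta\log L=\frac{4\Delta S/r-3\Delta T}{T}+O\Big(\frac{\delta^2}{T^2}\Big)
=O\Big(\frac{r^2}T\Big)=O\big(T^{-9/8}\Delta T\big),
$$
where we used that $r$ is of order $T^{-1/4}$. Since $0<\Delta T\le1$, the
total change in $\log L$ over any number of rounds is $O(T_0^{-1/8})$. For
large $T_0$, induction gives $L\in[2,4]$ in every round. So the rounds continue
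forever, and the order is fair. As $\Delta T$ is of order $T^{-3/8}$, we have
$T\to\infty$ and $r\to0$.

In Phase 2 the iterates are $O(r^3)$. In Phase 1, by $(\ast)$, they are within
$o(1)$ of $u^{\{1,2\}}=O(r^3)$. Hence $u^{(k)}\to0$. Finally, intersect each
set with the closed ball of radius $\|y\|$ about the origin. By
\eqref{eq:energy}, this changes neither $\hat u$ nor any iterate, and it makes
the sets compact. \qed

\end{document}
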